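\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{The sorting barrier for piecewise linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:}
{\em Fix a real $n\times n$ matrix $S$ with $\|S\|_\infty<1$. The absolute value equation
$$z-S|z|=c$$
becomes linear once the signs of $z$ are known, and $n$ linear tests on $c$ verify a guess for these signs. We show that finding them takes as many tests as sorting does. For almost every $S$, however small its norm, a linear decision tree that finds the signs for all $c\in\R^n$ has depth at least $(1-o(1))\,n\log_2 n$. A bound of $\Omega(n\log n)$ persists for randomized trees, for polynomial tests of bounded degree, and for suitable symmetric $S$ with at most three nonzero entries per row.

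The order is sharp. If $\|S\|_\infty$ is bounded away from one and only tests are counted, then $\mathcal O(n\log n)$ deterministic linear tests suffice. Tridiagonal systems escape the bound. For $\|S\|_\infty<1$ they can be solved in $n\,2^{\mathcal O(\log^*n)}$ expected operations.}

\medskip
\textbf{Keywords} Absolute value equation; Linear complementarity problem; Signed Gaussian elimination; Decision tree; Lower bound

\medskip
\textbf{MSC 2020} 68Q17, \quad 65K05, \quad 90C33

\section{Introduction and notation}

Throughout, $[n]=\{1,\dots,n\}$, the unit vectors are $e_i$, and $\one$ is their sum. Logarithms are binary, and $\log^*$ is the iterated logarithm. The symbol $\|\cdot\|$ stands for the maximum norm and the matrix norm it induces. Moduli, maxima and inequalities of vectors are taken entry by entry. A \emph{signature} is a matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_i=\pm1$.

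We study the \emph{absolute value equation} (AVE)
\begin{align}\label{AVE}
z-S|z|=c,\qquad S\in\R^{n\times n},\quad \|S\|<1,
\end{align}
which goes back to Rohn \cite{Roh89}. By the contraction principle it has exactly one solution. We call a sign $\sigma_i$ \emph{proper} if $\sigma_iz_i\ge0$. A signature of proper signs turns \eqref{AVE} into the linear system $(I-S\Sigma)z=c$.

Radons \cite{Rad16}, building on \cite{GBRS15}, showed that for $\|S\|<\frac12$ the signs can be found during a Gaussian elimination, by always pivoting on an entry of largest modulus in the right hand side. What this \emph{signed Gaussian elimination} (SGE) pays for the nonlinearity is the pivot search. For dense $S$ the search takes quadratically many comparisons. For tridiagonal $S$ it is argued in \cite[Sec.~4.4]{Rad16} that it cannot be cheaper than sorting $c$; see also \cite[Sec.~4]{RR20}.

That argument concerns one pivot rule. We ask whether the equation itself requires $n\log n$ comparisons. At first sight it should not, for the following reason. Call the $2n$ vectors
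$$a_{i,\sigma}\equiv\sigma e_i-Se_i\qquad(i\in[n],\ \sigma=\pm1)$$
the \emph{rays} of $S$.

\begin{proposition}\label{cones}
For every signature $\Sigma$ the rays $a_{1,\sigma_1},\dots,a_{n,\sigma_n}$ form a basis. The signature is proper if and only if $c$ has nonnegative coordinates in this basis. In that case the coordinates are $|z_1|,\dots,|z_n|$.
\end{proposition}
\begin{proof}
These rays are the columns of $\Sigma-S$, which is invertible since $\|S\|<1$. For $x\ge0$ the equation $(\Sigma-S)x=c$ says that $z=\Sigma x$ solves \eqref{AVE}.
\end{proof}

So there are only $2^n$ answers, and each is verified by $n$ linear tests. Moreover, the $2^n$ cones subdivide $\R^n$ with the same combinatorics and topology as the orthants, for which $n$ tests suffice. Counting cells, faces or components, as in \cite{YR80,BO83}, therefore gives no superlinear bound.

Nevertheless, for almost every $S$ one needs $n\log n-\mathcal O(n\log\log n)$ linear tests, even if all linear arithmetic is free. The second section defines the model. The third proves this bound, and a bound of order $n\log n$ for randomized trees, for tests of bounded degree, and for certain matrices with three nonzero entries per row. The fourth section gives an upper bound of the same order for norms bounded away from one. The fifth shows that sorting can be avoided in the tridiagonal case, where it was first encountered.

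We know of no earlier superlinear lower bound on the number of tests for \eqref{AVE}. The closest result is due to Borzechowski and Weber \cite[Thm.~24]{BW23}. Under the same genericity hypothesis as ours, stated for $P$-matrix linear complementarity problems, they show that deterministic sink-finding algorithms must inspect at least $n$ complementary bases. Their queries are the sign patterns of basic solutions, whereas ours are arbitrary. Chen and Xia \cite{CX26} prove that the Gauss--Southwell rule takes $\Theta(n)$ sign flips in the worst case if $\|S\|$ is bounded away from one. Each flip involves a maximum search, so this again gives a quadratic bound on comparisons.

Several of our tools are borrowed. Inputs with widely separated magnitudes are used against algebraic trees in \cite{GKMS96}. Our hard inputs hide a signed permutation, as does the game of \cite{AAD19}, although the queries and the task differ. The fourth section combines parametric pivoting in the spirit of \cite{PC85} with sparse recovery \cite{CDD09} and backtracking \cite{FRPU94}. The fifth uses random sampling as in \cite{CS89}.

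\section{Decision trees and generic sets}

A \emph{decision tree of degree $D$} is a finite rooted tree. Each inner node carries a nonzero real polynomial $f$ of degree at most $D$, its \emph{test}, and has three children, for $f(c)<0$, $f(c)=0$ and $f(c)>0$. Each leaf carries a signature. The tree is \emph{correct at $c$} if $c$ reaches a leaf with a proper signature, and \emph{correct} if this holds for all $c\in\R^n$. Trees of degree one are called \emph{linear}. A \emph{randomized tree} of depth $d$ is a probability distribution over trees of depth at most $d$.

The tree may depend on $S$ in any way. For fixed $S$, the SGE, the generalized Newton method and the sign flipping methods of \cite{Roh89,CX26} branch only on linear forms in $c$. The model thus covers all of them.

We call a set $T\subseteq[n]$ \emph{generic} for $S$ if any $|T|$ of the $2|T|$ rays with index in $T$, together with the rays $a_{i,+1}$ for $i\notin T$, form a basis of $\R^n$. The matrix $S$ is \emph{generic} if $[n]$ is, that is, if any $n$ rays are independent.

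Generic sets come from disjoint paths. A vertex set $T$ of a graph is \emph{linked} if any two disjoint subsets $B,B'\subseteq T$ of equal size are joined by $|B|$ vertex-disjoint paths.

\begin{lemma}\label{linked}
Let $T$ be linked in a graph on $[n]$. Consider the space of symmetric matrices supported on the edges of the graph. Then $T$ is generic for all matrices in this space outside the zero set of a nonzero polynomial.
\end{lemma}
\begin{proof}
Fix a choice of $n$ rays as in the definition. It suffices to find one $S$ for which their determinant is nonzero. Let $B$, $O$ and $B'$ be the sets of indices with two, one and no chosen rays. Then $B,B'\subseteq T$ and $|B|=|B'|$. For $i\in B$ replace the two rays by $e_i$ and $-Se_i$, and expand along the columns $e_i$. Up to a nonzero factor we obtain the determinant with rows $O\cup B'$ and columns
$$-Se_i\quad(i\in B),\qquad \sigma_ie_i-Se_i\quad(i\in O).$$
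Let $S$ be the adjacency matrix of $|B|$ disjoint paths from $B$ to $B'$. The determinant splits into blocks. A vertex $i$ on no path gives the block $(\sigma_i)$. A path $v_0,\dots,v_\ell$ gives a block with rows $v_1,\dots,v_\ell$ and columns $v_0,\dots,v_{\ell-1}$, which is triangular with diagonal entries $-1$.
\end{proof}

\section{Main theorem}

\begin{theorem}\label{main}
In the first two statements let $\|S\|<1$, and let $S$ have a generic set of size $m\ge2$.
\begin{enumerate}
\item The depth $d$ of every correct linear tree satisfies $2^d\binom dm\ge(m+1)!$, and hence
$$d\ \ge\ m\log m-m\log\log m-3m.$$
\item Let $m$ exceed a suitable absolute constant, and let $1\le D\le m^{1/4}$. A randomized tree of degree $D$ that is correct at each $c$ with probability at least $\frac23$ has depth at least $\frac{m\log m}{20D}$.
\item Almost all matrices, and almost all symmetric matrices, are generic. Moreover, for every $\varepsilon>0$ and all large $n$ there is a symmetric nonnegative rational $S$ with $\|S\|<\varepsilon$, at most three nonzero entries per row, and a generic set of size $\Omega(n)$. The implied constant is absolute.
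\end{enumerate}
\end{theorem}

We will let the entries of $z$ have very different magnitudes. A test is then decided by the largest entries that it does not cancel. To reach the smallest entry, the tree must cancel the larger ones one after another, and the tests that do so give away their order. Thus the tree learns most of a permutation, although it is asked only for $n$ bits.

\subsection{The hard inputs}

Let $T$ be generic with $|T|=m$, and fix a tree of degree $D$ and depth $d$. A \emph{word} is a sequence of \emph{letters} $w=((i_1,\sigma_{i_1}),\dots,(i_m,\sigma_{i_m}))$ in which each index of $T$ occurs once. There are $2^mm!$ words. List the rays $a_{i,+1}$ with $i\notin T$ in a fixed order, followed by the rays of the letters of $w$. This gives a basis $r_1,\dots,r_n$. For $0\le k\le m$ and $\epsilon>0$ put
$$V_k\equiv\operatorname{span}(r_1,\dots,r_{n-m+k}),\qquad c(w,\epsilon)\equiv\sum_{j=1}^n\epsilon^{(D+1)^j}r_j.$$
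By Proposition \ref{cones}, the solution for $c(w,\epsilon)$ has no zero entry, and its signs on $T$ are those of $w$.

\begin{lemma}\label{leading}
Let $f$ be a test that does not vanish identically on $V_k$. For all small $\epsilon$ the sign of $f(c(w,\epsilon))$ is nonzero and depends only on $f$ and the first $k$ letters of $w$.
\end{lemma}
\begin{proof}
Write $f$ in the coordinates $x_1,\dots,x_n$ of the basis, and substitute $x_j=\epsilon^{(D+1)^j}$. Distinct monomials of degree at most $D$ give distinct powers of $\epsilon$. Let $\ell=n-m+k$. A monomial in $x_1,\dots,x_\ell$ gives an exponent of at most $D(D+1)^\ell$. Every other monomial gives at least $(D+1)^{\ell+1}$. So the lowest term comes from the restriction of $f$ to $V_k$.
\end{proof}

Since $V_m=\R^n$, each word has a well defined path for $\epsilon\to0$, and this path never uses the outcome zero. We call the word \emph{solved} if the tree is correct at $c(w,\epsilon)$ for all small $\epsilon$.

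Given a prefix of $k$ letters, follow the tree for as long as the tests do not vanish identically on $V_k$. By Lemma \ref{leading}, all words with this prefix share this part of the path. If it ends at a leaf, the prefix is \emph{closed}, and so are its extensions. Otherwise the prefix is \emph{open} and stops at a node whose test vanishes on $V_k$. We call letter $k+1$ an \emph{advance} if this test does not vanish identically on $V_{k+1}$. The longer prefix then passes the node. If the letter is no advance, the longer prefix stops at the same node.

\begin{lemma}\label{half}
Let $k<m$. A nonzero linear form that vanishes on $V_k$ is nonzero on the rays of at least $m-k+1$ of the $2(m-k)$ possible next letters.
\end{lemma}
\begin{proof}
Otherwise it vanishes on $m$ rays with index in $T$ and on all $a_{i,+1}$ with $i\notin T$. These form a basis.
\end{proof}

\begin{lemma}\label{count}
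The number of solved words with at least $J$ advances is at most
$$2^d\binom dJ\,m!\sum_{1\le k_1<\dots<k_J\le m}\ \prod_{j=1}^J\frac D{k_j}\ .$$
\end{lemma}
\begin{proof}
Fix the leaf, for which there are at most $2^d$ choices. Since the word is solved, the leaf determines its signs. Only the order of its letters remains unknown. Fix the positions $k_1<\dots<k_J$ of the first $J$ advances. Also fix the nodes that they pass. These are distinct and appear on the path in the same order, so there are at most $\binom dJ$ choices.

Now reconstruct the word from its end. Suppose that the letters after position $k$ are known. Then so is the set of the first $k$ letters, and so is $V_k$ with its basis of rays. There are at most $k$ candidates for letter $k$. If $k=k_j$, then the test at the $j$-th fixed node is a nonzero polynomial on $V_k$ that vanishes on the coordinate hyperplane $V_{k-1}$. It is therefore divisible by the coordinate that belongs to letter $k$. At most $D$ coordinates divide it, so only $D$ candidates remain. Multiplying over $k$ gives the claim.
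\end{proof}

\subsection{Proof of 1.}

In a correct tree every prefix of length $k<m$ is open, because it has completions with different signs. The test at which it stops is affine and vanishes on the subspace $V_k$, so it is a linear form. By Lemma \ref{half}, at least $m-k+1$ next letters are advances. Hence at least $(m+1)!$ words consist of advances only. Lemma \ref{count} with $D=1$ and $J=m$ gives
$$(m+1)!\ \le\ 2^d\binom dm.$$
We may assume $d\le m\log m$. Then $\binom dm\le(e\log m)^m$. The stated bound follows from $m!\ge(m/e)^m$ and $2\log e<3$.

\subsection{Proof of 2.}

Let $\epsilon\to0$ along a sequence. By bounded convergence, each word is solved with probability at least $\frac23$. Hence some single tree solves at least two thirds of all words. Fix such a tree, and draw a uniformly random word letter by letter.

The \emph{order} of a test $f$ along $V_k$ is the least $\mu$ such that some partial derivative of $f$ of order $\mu$ does not vanish identically on $V_k$. It is at most $D$ and does not increase with $k$.

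Suppose that the current prefix is open and stops at $f$. Then $\mu\ge1$. Choose a partial derivative $g$ of $f$ of order $\mu-1$ and a point $v\in V_k$ with $\nabla g(v)\ne0$. As $g$ vanishes on $V_k$, this gradient is orthogonal to $V_k$. Call the next letter a \emph{success} if its ray is not orthogonal to the gradient. In that case $g$ does not vanish identically on $V_{k+1}$, so the order drops. Thus a node is passed after at most $D$ successes. After a closed prefix we count every letter as a success.

By Lemma \ref{half}, each letter is a success with conditional probability at least $\frac12$. With probability $1-o(1)$ there are therefore at least $m/3$ successes among the first $m-3$ letters. If in addition the prefix of length $m-3$ is open, the word has at least $J\equiv\lfloor m/(3D)\rfloor$ advances. If that prefix is closed, the word is solved with conditional probability at most $\frac18$. Since $\frac23-\frac18>\frac12$, for large $m$ at least half of all words are solved and have $J$ advances or more.

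Let $H_m=\sum_{k\le m}1/k$. Lemma \ref{count} yields
$$2^{m-1}\ \le\ 2^d\binom dJ\frac{(DH_m)^J}{J!}\ \le\ 2^d\Big(\frac{e^2\,d\,D\,H_m}{J^2}\Big)^J.$$
Again assume $d\le m\log m$. For large $m$ we have $J\ge m/(4D)$. The last bracket is then $\mathcal O(D^3\log^2m/m)$, which is less than $m^{-1/5}$. Hence $d\ge\frac15J\log m\ge\frac{m\log m}{20D}$.

\subsection{Proof of 3.}

The vertex set of a complete graph is linked. By Lemma \ref{linked}, the determinant of any $n$ rays is a nonzero polynomial in the entries of $S$, even when $S$ is required to be symmetric. This proves the first claim.

For the second we use superconcentrators \cite{Val76,Pip77}. For each $m$ there is a graph with $m$ inputs, $m$ outputs and $\mathcal O(m)$ vertices and edges in which, for every $k$, any $k$ inputs are joined to any $k$ outputs by $k$ vertex-disjoint paths. Add a set $T$ of $m$ new vertices, and join the $i$-th of them to input $i$ and output $i$. Then $T$ is linked.

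Replace each vertex of degree $\delta>3$ by a path on $\delta$ vertices, each of which inherits one edge. The set $T$ stays linked, all degrees are at most three, and there are still $\mathcal O(m)$ vertices. Choose $m=\Omega(n)$ so that there are at most $n$, and pad with isolated vertices. By Lemma \ref{linked} we can choose arbitrarily small positive rational edge weights for which $T$ is generic. This proves the main theorem.

\begin{corollary}\label{oneway}
For the sparse matrices of Theorem \ref{main}.3, the bijection $z\mapsto z-S|z|$ can be evaluated with $\mathcal O(n)$ additions, multiplications by constants and comparisons. Its inverse needs $\Omega(n\log n)$ such operations in the worst case. A feed-forward ReLU network that represents the inverse exactly has $\Omega(n\log n)$ neurons.
\end{corollary}
\begin{proof}
The first claim is clear. A program with at most $g$ comparisons, or a network with $g$ neurons, unfolds into a linear tree of depth $g$ whose leaves give $z$ as an affine function of $c$. Another $n$ tests find the signs.
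\end{proof}

\begin{remark}
The hard inputs can be taken rational, but how small $\epsilon$ must be depends on the tree. The theorem concerns solvers that are exact for all right hand sides. It says nothing about floating point numbers of fixed length, or about tests of unrestricted degree.
\end{remark}

\section{Sharpness of the bound}

\begin{theorem}\label{upper}
For every $S$ with $\|S\|\le\gamma<1$ there is a correct linear tree of depth $\mathcal O\big(n\log\frac{2n}{1-\gamma}\big)$.
\end{theorem}

For fixed $\gamma$ and generic $S$ the optimal depth is therefore $\Theta(n\log n)$, with or without randomization. Only tests are counted here. We do not claim that the tree can be built efficiently.

\subsection{Preliminaries}

For $t\ge0$ consider the system
\begin{align}\label{param}
z=c+tq+S\max(|z|,t\one),\qquad\text{where } |q|+|S|\one\le\gamma\one.
\end{align}
At $t=0$ this is \eqref{AVE}. The vector $q$ is needed only in the fifth section.

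The right hand side is a contraction, so there is a unique solution $z(t)$. Subtracting two instances gives $\|z(t)-z(t')\|\le\gamma\max(\|z(t)-z(t')\|,|t-t'|)$, and thus
\begin{align}\label{lip}
\|z(t)-z(t')\|\le\gamma|t-t'|.
\end{align}
Hence $t-|z_i(t)|$ increases with slope at least $1-\gamma$. We call its unique zero $t_i\ge0$ the \emph{threshold} of $i$. Three facts follow at once.
\begin{itemize}
\item We have $|z_i(t)|>t$ exactly for $t<t_i$, and $|z_i(t)|\le2t_i-t$ for $t\le t_i$.
\item A sign $\sigma_i$ is proper if and only if $\sigma_iz_i(t)\ge t$ for one, and then for all, $t\in[0,t_i]$.
\item Changing $c$ by at most $\delta$ changes $z(t)$ by at most $\delta/(1-\gamma)$, and each threshold by at most $\delta/(1-\gamma)^2$.
\end{itemize}

A \emph{partial signature} $p$ assigns signs to a set $P\subseteq[n]$. We write $U=[n]\setminus P$. For given $t$ and $y_U$, the linear system
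\begin{align}\label{lin}
u=c+tq+Sy,\qquad y_i=\sigma_iu_i\quad(i\in P)
\end{align}
has a unique solution. Write it as $u_U=c_p+tq_p+S_py_U$, where $c_p=\Pi_pc$ for a linear map $\Pi_p$. The data $(S_p,q_p,c_p)$ define the \emph{reduced system}. It is what the SGE obtains by eliminating $P$.

\begin{lemma}\label{elim}
\begin{enumerate}
\item If $t$ and $y_U$ change by at most $\delta$, then $u$ changes by at most $\gamma\delta$. In particular, the reduced system obeys the bound in \eqref{param}.
\item We have $\|\Pi_p\|\le1/(1-\gamma)$, and $\Pi_pa_{i,\sigma_i}=0$ for $i\in P$.
\item If the signs of $p$ are proper and $t\le\min_{j\in P}t_j$, then $z_U(t)$ solves the reduced system at $t$. Thresholds up to this minimum are thus preserved.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is proved like \eqref{lip}. For the second, put $t=0$ and $y_U=0$. Then $\|u\|\le\|c\|+\gamma\|u\|$, and $c=a_{i,\sigma_i}$ gives $u=\sigma_ie_i$. In the third, $u=z(t)$ and $y=\max(|z(t)|,t\one)$ satisfy \eqref{lin}.
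\end{proof}

For the rest of this section let $q=0$ and $Q\equiv\lceil10n/(1-\gamma)\rceil$. We call the vectors $\Pi_pa_{i,\sigma}$ \emph{projected rays}.

\begin{lemma}\label{measure}
For all $p$ and $k\ge1$ there is a set $G(p,k)$ of at most $11k$ vectors in $[-1,1]^U$ such that
$$\max_{g\in G(p,k)}|g^Tv|\ge Q^{-2}\|v\|$$
for every linear combination $v$ of at most $2k$ projected rays.
\end{lemma}
\begin{proof}
These combinations fill at most $Q^{2k}$ subspaces of dimension at most $2k$. The unit sphere of each has a $Q^{-3}$-net of size at most $(1+2Q^3)^{2k}\le Q^{8k}$. If $\|v\|=1$ and $g$ is uniform in $[-1,1]^U$, then $|g^Tv|\le1/Q$ has probability at most $1/Q$. So we can choose $11k$ vectors such that each net point has $|g^Tv|>1/Q$ for one of them. On the spheres we then get at least $Q^{-1}-nQ^{-3}\ge Q^{-2}$.
\end{proof}

\subsection{States, checks and probes}

We follow $z(t)$ towards $t=0$ in large steps. If only $N$ of the remaining thresholds are within a power of $Q$ of the largest one, sparse recovery finds the next step with $\mathcal O(N\log Q)$ tests. But $N$ is unknown, and underestimating it can produce a wrong step. We arrange for such errors to persist, so that they are detected later.

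A \emph{state} is a pair $(p,t)$ with $t>0$. Let $u(p,t)$ solve \eqref{lin} with $y_U=t\one$. An index $i\in U$ \emph{violates} the state if $|u_i(p,t)|>t$. The state is \emph{sound} if no index violates it and
\begin{align}\label{feas}
\sigma_iu_i(p,t)\ge t\qquad\text{for all } i\in P.
\end{align}
Equivalently, the signs of $p$ are proper, $t_i\ge t$ on $P$, and $t_i\le t$ on $U$. In this case $u(p,t)=z(t)$.

A step from $(p,t)$ to $(p',t')$ is \emph{admissible} if $p'$ strictly extends $p$, if $t'\le t/Q$, and if each new index $i$ satisfies
$$|u_i(p,t)|\le t,\qquad t'\le\sigma_iu_i(p',t')\le\min(2t-t',\,Q^7t').$$
In such a step $y_U$ changes by at most $t-t'$. By Lemma \ref{elim}.1,
\begin{align}\label{drift}
\|u(p',t')-u(p,t)\|\le\gamma(t-t').
\end{align}
Hence admissible steps preserve \eqref{feas}. Also, a violating index can never be added, and it violates all subsequent states.

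A state \emph{fails the $k$-check} if $|g^Tc_p|>Qt$ for some $g\in G(p,k)$. This takes $\mathcal O(k)$ tests. Sound states never fail, since they have $\|c_p\|\le2t$.

A \emph{probe with budget $k$} at $(p,t)$ works as follows, with $\eta\equiv Q^{-14}$.
\begin{enumerate}
\item Find $s=\max_{g\in G(p,k)}|g^Tc_p|$. If $s=0$, return nothing.
\item By bisection, find numbers $\beta_g$ with $|g^Tc_p-\beta_gs|\le\eta s$.
\item Choose a combination $v$ of at most $k$ projected rays with $|g^Tv-\beta_g|\le2\eta$ for all $g$. If there is none, return nothing.
\item Determine the thresholds $\theta_i$ and proper signs of the system with matrix $S_p$ and right hand side $v$. Return the $\min(k,|U|)$ indices with the largest $\theta_i$ as \emph{suspects}.
\item Choose $\theta\in[Q^{-3},2Q^{-3}]$ at distance at least $Q^{-4}$ from all $\theta_i$. Return the \emph{proposal} $(p',\theta s)$, where $p'$ adds the suspects with $\theta_i>\theta$, with the signs just found.
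\end{enumerate}
On each branch of the tree, $s$ is a linear form in $c$, while $\beta_g$, $v$ and $\theta$ are constants. Steps 3 to 5 therefore need no tests. A probe takes $\mathcal O(k\log Q)$ linear tests, and so does deciding whether its proposal is admissible.

\begin{lemma}\label{probe}
Let $(p,t)$ be sound with $M\equiv\max_{i\in U}t_i>0$. Let $N$ be the number of $i\in U$ with $t_i\ge Q^{-18}M$, and let $k\ge N$.
\begin{enumerate}
\item Every proposal $(p',t')$ made at $(p,t)$, with any budget, has $t'\le Q^{-2}M$.
\item The probe with budget $k$ makes a sound and admissible proposal. Its suspects include all $i\in U$ with $t_i\ge Q^{-9}M$.
\item Let $(p',t')$ be any admissible but unsound proposal made at $(p,t)$. Then it is violated by an index with $t_i\ge Q^{-9}M$. Every state reached from it by eleven or more admissible steps fails the $k$-check.
\end{enumerate}
\end{lemma}
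\begin{proof}
\emph{1.:} We have $z_U(M)=c_p+MS_p\one$. Thus $\|c_p\|\le2M$, and
\begin{align}\label{top}
|(c_p)_i|\ge(1-\gamma)M\ge10M/Q\qquad\text{if } i\in U,\ t_i=M.
\end{align}
So $s\le2nM\le QM/5$, and $t'\le2Q^{-3}s\le Q^{-2}M$.

\emph{2.:} Let $p''$ be $p$ or any extension of it. Expand $c$ as in Proposition \ref{cones} and apply $\Pi_{p''}$. The rays of $P$ disappear, which leaves $c_{p''}=h+r$. Here $h$ combines the $N$ projected rays with large thresholds, and $r=\Pi_{p''}(x-S|x|)$ for some $x$ with $\|x\|\le2Q^{-18}M$. Hence $n\|r\|\le\frac12Q^{-17}M$. Lemma \ref{measure} gives
\begin{align}\label{see}
\max_{g\in G(p'',k)}|g^Tc_{p''}|\ \ge\ Q^{-2}\|c_{p''}\|-Q^{-17}M.
\end{align}
Take $p''=p$. By \eqref{top} we get $s\ge Q^{-3}M$, and so $n\|r\|\le\eta s$. Thus $h/s$ qualifies in step 3. Whichever $v$ is chosen, Lemma \ref{measure} gives $\|v-h/s\|\le4Q^2\eta$, and so $\|sv-c_p\|\le5Q^{-12}s$. The solutions and thresholds for the right hand sides $sv$ and $c_p$ therefore differ by at most
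$$Q^{-10}s/20\ \le\ Q^{-9}M/100.$$
It follows that an index with $t_i\ge Q^{-9}M$ has a larger $\theta_i$ than every index not counted by $N$. So it is a suspect. By the choice of $\theta$, we have $\theta_i>\theta$ exactly if $t_i>t'=\theta s$. As $t'\ge Q^{-6}M$, all these indices are suspects. Their signs are proper, because the two solutions at $t'$ differ by less than $t'$. So the proposal is sound.

It adds an index since $M>t'$, and $t'\le t/Q$ since $M\le t$. Each new index has $|z_i(t)|\le t$ and $t'\le|z_i(t')|\le2M-t'\le\min(2t-t',Q^7t')$. So the proposal is admissible.

\emph{3.:} We distinguish two cases.

\emph{Case 1:} Let $t'\ge Q^{-9}M$. Put $A=P'\cup\{i:t_i\ge t'\}$, and suppose that no index of $A$ violates $(p',t')$. Then both $u(p',t')$ and $z(t')$ solve $u=c+Sy$, where $y_i=\max(|u_i|,t')$ on $A$ and $y_i=t'$ elsewhere. This equation has only one solution. So $u(p',t')=z(t')$ and the state is sound, a contradiction. Hence some $i$ with $t_i\ge t'$ violates it. By \eqref{drift}, all subsequent states have $|u_i|\ge(1-\gamma)t'\ge10Q^{-10}M$.

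\emph{Case 2:} Let $t'<Q^{-9}M$. Admissibility gives $\|y_U\|\le Q^7t'<Q^{-2}M$ in the state $(p',t')$. For $i\in U$ with $t_i=M$, \eqref{top} yields $|u_i(p',t')|\ge9M/Q>Q^7t'$. So $i$ was not added, and it violates the state. All subsequent states have $|u_i|\ge9M/Q-t'\ge10Q^{-10}M$.

In both cases, a state $(p'',t'')$ reached by eleven or more further steps has $t''\le Q^{-13}M$ and $\|c_{p''}\|\ge|u_i|-t''\ge9Q^{-10}M$. The right hand side of \eqref{see} then exceeds $Qt''$.
\end{proof}

\subsection{The algorithm}

Find $\|c\|$ with $\mathcal O(n)$ tests. If $c=0$, every signature is proper. Otherwise start a stack with the sound state $(\emptyset,\|c\|/(1-\gamma))$. We keep a clock, initially at zero. The \emph{age} of a state is one plus the number of ticks since it was pushed.

A \emph{$K$-cleanup} pops the top state as long as it fails the $K$-check, but at most twelve times. If the top still fails, it bisects the stack to find a failing state whose predecessor passes. It then pops that state with all above it and adds $K$ ticks. After a $K$-cleanup, the top passes the $K$-check.

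The algorithm repeats the following \emph{round}.
\begin{enumerate}
\item Let $k$ be the minimum of $n$ and the age of the top state. Add $k$ ticks. Probe the twelve highest states, or all if there are fewer, with budget $k$.
\item For each probed state below the top, test whether one of its suspects violates its successor. If violations are found, pop the lowest violated state and all above it. If none are found, push the proposal of the top state, provided there is one and it is admissible.
\item Stop if the top state has $U=\emptyset$, or if it has just been probed with $k=n$ and $s=0$. Output its signs, extended arbitrarily.
\item A power of two $K<2n$ is \emph{due} if at least $K$ ticks have passed since the last $K$-cleanup, or since the start if there was none. If $K^*$ is the largest due value, perform cleanups for $K=1,2,4,\dots,K^*$, in this order.
\end{enumerate}

\subsection{Correctness and cost}

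All states on the stack satisfy \eqref{feas}. If $s=0$ with budget $n$, then $c_p=0$ by Lemma \ref{measure}, and no index violates the state. So the final state is sound and has $z_U=0$. The output is therefore proper.

The sound states form a bottom segment of the stack and are never popped. An \emph{epoch} is a period in which the highest sound state stays the same. Define $M$ and $N$ for this state as in Lemma \ref{probe}, and give it height $0$. If $M=0$, then $c_p=0$, nothing is pushed, and the algorithm stops within $\mathcal O(n)$ ticks. We claim that an epoch with $M>0$ lasts $\mathcal O(N)$ ticks.

Let $K_0<2N$ be the least power of two with $K_0\ge N$. By Lemma \ref{probe}.3, a $K_0$-cleanup removes all states of height twelve or more. Later cleanups in the same round need no bisection. So step 4 adds fewer than $4N$ ticks. It also follows that, at the start of a round, every state of height twelve or more has age at most $6N$.

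Call a round \emph{decisive} if it starts with a top state of height at most eleven and age at least $N$. Such a round probes the state of height $0$ with budget at least $N$. By Lemma \ref{probe}, it either pushes a sound state or pops all unsound ones. In the second case the next round pushes a sound state. A round that is not decisive adds at most $10N$ ticks.

Suppose that at the start of a round the states of heights $0,\dots,j$ have age at least $N$, where $j\le11$. For $j=0$ this happens within $\mathcal O(N)$ ticks. Either the round is decisive, or there is a state of height $j+1$. If that state is ever popped, the next round is decisive, because no round pushes after popping. Otherwise it reaches age $N$ within $\mathcal O(N)$ ticks, and we can increase $j$. For $j=11$ it must be popped within $\mathcal O(N)$ ticks. Hence, unless the epoch has already ended, a decisive round starts within $\mathcal O(N)$ ticks. Budgets are bounded by ages, so this round and the next add $\mathcal O(N)$ ticks. This proves the claim.

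By Lemma \ref{probe}.1, $M$ shrinks by a factor of at least $Q^2$ from each epoch to the next. An index is counted by $N$ only while $Q^{-18}M\le t_i\le M$, and so in at most ten epochs. The total number of ticks is therefore $L=\mathcal O(n)$.

The stack holds at most $n+1$ states. So steps 1 to 3 and the bisections in step 4 take $\mathcal O(\log Q)$ tests per tick. The rest of step 4 takes $\mathcal O(K^*)$ tests. Each value $K$ occurs as $K^*$ at most $L/K$ times, so these tests add up to $\mathcal O(L\log 2n)$. The depth is $\mathcal O(n\log Q)$, which proves Theorem \ref{upper}.

\section{The tridiagonal case}

Some matrices with three nonzero entries per row require $\Omega(n\log n)$ tests. By Theorem \ref{main}.2 and Markov's inequality, this also bounds the expected number of tests of a randomized solver. When the three entries lie on the central diagonals, fewer suffice. We now count all operations, at unit cost as in \cite{Rad16}, and $S$ is part of the input.

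\begin{theorem}\label{tri}
A randomized algorithm solves \eqref{AVE} exactly for every tridiagonal $S$ with $\|S\|<1$, in an expected number of $n\,2^{\mathcal O(\log^*n)}$ operations. The constants are absolute, and for fixed $S$ all tests are linear in $c$.
\end{theorem}

This is also asymptotically below the bound $\mathcal O(n\sqrt{\log\log n})$ for sorting machine numbers \cite{HT02}, which is the best cost offered in \cite{Rad16}.

\begin{proof}
We compute all thresholds and proper signs of a tridiagonal system \eqref{param}. One diagonally dominant tridiagonal linear system then gives $z$. Eliminating one index, with the order of the others unchanged, keeps the system tridiagonal. In a linked list it takes $\mathcal O(1)$ operations.

\emph{A slow method.} Choose signs with $\sigma_ic_i=|c_i|$, and put
$$\kappa_i=\frac{|c_i|}{1-\sigma_i(q+S\one)_i}\ .$$
For $t\ge\max_i\kappa_i$ the vector $c+t(q+S\one)$ has norm at most $t$, so it equals $z(t)$. An index that maximizes $\kappa_i$ therefore has the largest threshold, namely $\kappa_i$, and $\sigma_i$ is proper. Eliminate it and repeat. By Lemma \ref{elim}.3 this is correct. It takes $\mathcal O(n^2)$ operations.

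\emph{The algorithm.} Let $b$ be the least power of two with $b\ge\log n$. Mark each index independently with probability $1/b$. If $n$ is below a suitable constant, or if nothing is marked, use the slow method.

The \emph{window} of a marked index $j$ consists of the indices of the current system strictly between the two nearest marked indices on either side. If there is no mark on one side, it extends to the end. For the two bounding indices replace $\max(|z_i|,t)$ by $t$, and absorb these terms into $q$. The window is then a system of type \eqref{param}. Solve it recursively if it has at most $b^2$ indices, and by the slow method otherwise. Store the results. Keep the marked indices in a heap, keyed by their thresholds in their own windows.

Now repeat the following. Extract an index $j$ with the largest key $\tau$. Let $j'$ and $j''$ be the neighbouring marked indices, as far as they exist. Eliminate $j$. Also eliminate each remaining unmarked index that has a stored threshold of at least $\tau$ in the window of $j'$, $j$ or $j''$. For all these indices use and report the stored signs and thresholds. Then form and solve new windows for $j'$ and $j''$, and update their keys. When no mark remains, solve what is left in the same way as a window.

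\emph{Correctness.} Let $\tau$ be the largest true threshold of a remaining marked index. This number never increases. Consider a window formed after an extraction at the value $\tau_0\ge\tau$, where $\tau_0=\infty$ for the initial windows. By induction, the indices eliminated until then had proper signs and thresholds at least $\tau_0$, and those in the window have thresholds at most $\tau_0$. The bounding indices are still present, so their thresholds are at most $\tau$.

By Lemma \ref{elim}.3, the restriction of $z(t)$ solves the window system for all finite $t\in[\tau,\tau_0]$. Hence an index of the window with $t_i\ge\tau$ has its true threshold and a proper sign stored. An index with $t_i<\tau$ has a stored threshold below $\tau$. So the largest key is $\tau=t_j$, and all reported values are correct. The three old windows cover the two new ones, so each unmarked index in a new window has $t_i<t_j$. This maintains the induction hypothesis.

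\emph{Cost.} The set $\{i:t_i<t_j\}$ does not depend on the marks. When $j$ is extracted, all marked indices of this set are still present. Walk through the set from $j$ in both directions, each time up to the second mark. This covers all unmarked indices of the new windows, and of the final system if $j$ is the last mark. Given that $j$ is marked, the size $\ell$ of each of these systems is therefore dominated by one plus a sum of four geometric variables with mean $b$. The same holds for the initial window of $j$.

Each mark thus accounts for at most three systems, with $\mathbb E\,\ell=\mathcal O(b)$ and $\mathbb E\,\ell^3=\mathcal O(b^3)$. If $\ell>b^2$, then $\ell^2\le\ell^3/b^2$. So the slow method costs $\mathcal O(b)$ per mark in expectation. Each stored window is scanned $\mathcal O(1)$ times before it is discarded, and the heap costs $\mathcal O(\log n)$ per mark. The expected number of marks is $n/b$. The case without marks contributes $\mathcal O(n^2e^{-n/b})$.

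Let $\varphi(n)$ be the worst expected cost per index over systems of size at most $n$. We have shown that $\varphi(n)\le C\,(1+\varphi(4\log^2n))$ for large $n$, with an absolute constant $C$. This recursion has depth $\mathcal O(\log^*n)$, so $\varphi(n)=2^{\mathcal O(\log^*n)}$.
\end{proof}

\begin{remark}
We have not determined whether tridiagonal systems can be solved in $\mathcal O(n)$ operations. Nor do we know whether the leading constant in Theorem \ref{main}.1 is attained.
\end{remark}

\end{document}
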